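Claude

*Autonomous unpublished manuscript*

*Research Article*

# A Short Convergence Proof for a Decomposition Algorithm with Inexact Data

A short proof is given of the convergence theorem of Lu, Pang, Shen, and Liang for their inexact $\mathcal{VU}$-decomposition algorithm. The objective is finite and convex, and the oracle returns affine minorants with geometrically decreasing tolerances. It is shown that, on an infinite run with proximal parameters bounded above, every accumulation point of the iterates is an exact minimizer. One inequality yields both descent and optimality, and no lower bound on the objective or on the positive proximal parameters is needed. One clause of the published theorem, that the computed function values decrease, is false. A counterexample is given, and the clause is proved after a vanishing correction is added to these values.

## 1. Introduction

Let $f:R^n\to R$ be convex and possibly nondifferentiable. The problem of interest is

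$$\min_{x\in R^n} f(x). \tag{1.1}$$

Bundle methods treat (1.1) by taking proximal steps on polyhedral lower models of $f$ [1, 2]. Building on the $\mathcal{VU}$-theory of [3], Mifflin and Sagastizábal combined such steps with Newton steps in a subspace and proved global convergence for exact data [4, Theorem 9]. Lu, Pang, Shen, and Liang [5] extended the method to approximate values and subgradients, which arise, for instance, when Lagrangian subproblems are solved inexactly. Other inexact bundle methods are analyzed in [6]. A derivative-free $\mathcal{VU}$-method with a different oracle and stopping test appears in [7].

The algorithm of [5] produces points $p_k$, approximate values $\widetilde f(p_k)$, approximate subgradients $s_k$, and model errors $e_k$. Its main convergence result [5, Theorem 3.8] concerns infinite runs with proximal parameters bounded above, and it makes three assertions:

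(a) either $\widetilde f(p_k)\to-\infty$, or $s_k\to0$ and $e_k\to0$;

(b) when $\inf f>-\infty$, all accumulation points of $\{p_k\}$ solve (1.1);

(c) the values $\widetilde f(p_k)$ decrease.

We prove (a) as stated and (b) without the assumption $\inf f>-\infty$. Assertion (c) is false as printed. We prove instead that $\widetilde f(p_k)$ plus an explicit, geometrically vanishing term decreases strictly. This term is zero for exact data.

The proof in [5], which follows [4], has two separate branches. Optimality comes from $\varepsilon$-subdifferential inclusions. Descent comes from a formula for the model value in terms of dual multipliers and linearization errors. Our simplification is to observe that, when the subroutine stops at $p$, all retained cuts have value at least $\widetilde f(p)-d$ there, where $d=\|s\|^2/(2\mu)$. The resulting inequality replaces both branches, and the convergence analysis reduces to showing that $d\to0$.

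The outline, descent followed by passage to the limit, is still that of [4, 5]. For the ordinary proximal bundle step, it is standard to use the aggregate cut as an approximate subgradient inequality and to evaluate it at the center. See [2, 8], and [9, Lemma 1] and [10, proof of Proposition 4.1] for recent versions of these estimates. Absorbing summable errors by adding their tail is also a classical device; compare [11].

Section 2 states the algorithm and gives the complete proof, which uses no result of [4, 5]. Section 3 contains the counterexample to (c).

## 2. The Decomposition Algorithm with Inexact Data

### 2.1. The Bundle Subroutine and Its Basic Inequality

Given a point $y$ and a tolerance $\varepsilon\ge0$, the oracle returns $\widetilde f(y)\in R$ and $g(y)\in R^n$ such that

$$f(y)\le \widetilde f(y)+\varepsilon,\qquad \widetilde f(y)+\langle g(y),z-y\rangle\le f(z)\quad\forall z\in R^n. \tag{2.1}$$

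This is condition (3.3) of [5]. We call the affine minorant in (2.1) the *cut* at $y$.

The subroutine receives a center $x$, parameters $\mu>0$ and $\sigma\in(0,1/2]$, and a finite nonempty family of cuts $\ell_j$ with slopes $g^j$. It computes

$$\varphi=\max_j\ell_j,\qquad p=\arg\min_z\Big\{\varphi(z)+\frac\mu2\|z-x\|^2\Big\} \tag{2.2}$$

and calls the oracle at $p$. It *retains* the new cut and the active cuts, meaning those with $\ell_j(p)=\varphi(p)$. Let $G$ be the convex hull of the retained slopes, and let $s$ be the element of $G$ of least norm. The subroutine stops if

$$e:=\widetilde f(p)-\varphi(p)\le\frac\sigma\mu\|s\|^2. \tag{2.3}$$

Otherwise it repeats with the retained cuts.

The output is $(e,p,s,U)$. The columns of $U$ form an orthonormal basis of the subspace orthogonal to all differences $g^i-g^j$ of retained slopes with $\langle g^i,s\rangle=\langle g^j,s\rangle=\|s\|^2$. This matrix plays no role in the convergence proof.

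This is the subroutine of [5, Section 3.2] in shorter notation. In the numbering of that paper, substituting (3.7) into (3.8) gives our $\varphi$, and the quadratic programs (3.9) and (3.15) compute $p$ and $s$.

**Lemma 2.1.** *Suppose that the subroutine stops, and put $d=\|s\|^2/(2\mu)$. Then*

$$f(z)\ge\widetilde f(p)-d+\langle g,z-p\rangle\qquad\forall g\in G,\ \forall z\in R^n. \tag{2.4}$$

*In particular, $\widetilde f(p)\le f(x)-d$.*

*Proof.* At $p$, the new cut has value $\widetilde f(p)$, and each active cut has value $\widetilde f(p)-e\ge\widetilde f(p)-d$ by (2.3). Since cuts lie below $f$, inequality (2.4) holds for every retained slope. It is affine in $g$, so it holds on $G$.

The optimality condition for (2.2) says that $\mu(x-p)$ is a convex combination of the active slopes. (Otherwise, a direction separating it from them would be a descent direction at $p$.) Thus $g=\mu(x-p)$ belongs to $G$, and

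$$\langle g,x-p\rangle=\frac{\|g\|^2}{\mu}\ge\frac{\|s\|^2}{\mu}=2d. \tag{2.5}$$

Taking this $g$ and $z=x$ in (2.4) gives the last assertion. □

### 2.2. The Algorithm and Its Convergence

**Algorithm 2.2** (see [5, Algorithm 3.5]). The data are $p_0\in R^n$, $\eta\ge0$, $\varepsilon^0\ge0$, and $\tau,m\in(0,1)$. Put $\varepsilon^k=\tau^k\varepsilon^0$. Oracle calls during iteration $k$ have tolerance at most $\varepsilon^k$, and $\widetilde f(p_k)$ denotes the value returned when $p_k$ was generated.

*Step 0.* Call the oracle at $p_0$ with tolerance $\varepsilon^0$. Put $s_0=g(p_0)$ and $k=0$, and pick a matrix $U_0$ with orthonormal columns.

*Step 1.* If $\|s_k\|^2\le\eta$, terminate.

*Step 2.* Pick a positive definite matrix $H_k$, and put $x'_{k+1}=p_k-U_kH_k^{-1}U_k^Ts_k$.

*Step 3.* Pick $\mu_{k+1}>0$ and $\sigma_{k+1}\in(0,1/2]$. Run the subroutine with these parameters and center $x'_{k+1}$, obtaining $(e',p',s',U')$.

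*Step 4.* Accept this output as $(e_{k+1},p_{k+1},s_{k+1},U_{k+1})$ if

$$\widetilde f(p')\le\widetilde f(p_k)-\frac{m}{2\mu_{k+1}}\|s'\|^2+\varepsilon^{k+1}. \tag{2.6}$$

Otherwise, among $p_k$ and the points evaluated in this iteration, pick $x_{k+1}$ with $\widetilde f(x_{k+1})\le\widetilde f(p_k)$. Run the subroutine with the same parameters and center $x_{k+1}$, and accept its output.

*Step 5.* Increase $k$ by one and return to Step 1.

*Remark 2.3.* Every run of the algorithm in [5] is a run of Algorithm 2.2. That paper requires in addition that $\eta,\varepsilon^0>0$, that $\mu_k$ stay above a positive constant, and that the oracle satisfy a continuity condition [5, (3.4)]. It takes $x_{k+1}$ to be the better of $p_k$ and $p'$.

The number $\delta_k:=\varepsilon^k/\tau$ bounds the slack $\varepsilon^{k+1}$ in (2.6) and the oracle errors at $p_k$ and $x_{k+1}$. Define the corrected values

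$$F_k:=\widetilde f(p_k)+\sum_{i\ge k}\delta_i=\widetilde f(p_k)+\frac{\varepsilon^k}{\tau(1-\tau)}. \tag{2.7}$$

By (2.1), $F_k\ge f(p_k)\ge\widetilde f(p_k)$.

**Theorem 2.4.** *Let $f:R^n\to R$ be convex and assume (2.1). Suppose that Algorithm 2.2 generates an infinite sequence $\{p_k\}$ and that $\mu_k\le\overline\mu$ for all $k$. Then:*

(i) *$\{F_k\}$ is strictly decreasing, and either $\widetilde f(p_k)\to-\infty$, or $s_k\to0$ and $e_k\to0$;*

(ii) *every accumulation point of $\{p_k\}$ minimizes $f$.*

*Proof.* (i) For $k\ge1$ put $d_k=\|s_k\|^2/(2\mu_k)$, which is positive by Step 1. We claim that

$$F_{k+1}\le F_k-m\,d_{k+1}, \tag{2.8}$$

that is, $\widetilde f(p_{k+1})\le\widetilde f(p_k)+\delta_k-m\,d_{k+1}$. This is immediate if (2.6) holds. Otherwise Lemma 2.1 gives

$$\widetilde f(p_{k+1})\le f(x_{k+1})-d_{k+1}\le\widetilde f(p_k)+\delta_k-d_{k+1}, \tag{2.9}$$

and the claim follows because $m<1$.

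Hence $\{F_k\}$ decreases strictly. If $F_k\to-\infty$, then $\widetilde f(p_k)\to-\infty$. Otherwise $\{F_k\}$ converges, so $d_k\to0$ by (2.8). Then $s_k\to0$ and $e_k\to0$, since

$$\|s_k\|^2\le2\overline\mu\,d_k,\qquad-\delta_k\le e_k\le d_k. \tag{2.10}$$

The lower bound on $e_k$ follows from $\varphi\le f$, and the upper bound from (2.3).

(ii) Let $p_k\to\overline p$ along a subsequence. A finite convex function is continuous, so $F_k\ge f(p_k)\to f(\overline p)$ along this subsequence. This excludes $F_k\to-\infty$, and therefore $d_k\to0$ and $s_k\to0$. For every $z$, inequality (2.4) with $g=s_k$ gives

$$f(z)\ge f(p_k)-\delta_k-d_k+\langle s_k,z-p_k\rangle. \tag{2.11}$$

Passing to the limit along the subsequence yields $f(z)\ge f(\overline p)$. □

*Remark 2.5.* Lemma 2.1 replaces the multiplier identity [5, (3.12)] and parts (i), (ii), (iv), and (v) of [5, Theorem 3.4]. It also avoids the inequality $e\ge0$ used there, which can fail: if $f$ is affine, an exact cut at $x$ and an inexact value at $p$ give $e<0$. Working with $d_k$ rather than $\|s_k\|$ is what removes the lower bound on $\mu_k$.

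*Remark 2.6.* The proof applies to any summable sequence $\{\delta_k\}$ that bounds the slack and the two oracle errors. If $\varepsilon^0=0$, then $F_k=f(p_k)$, and we recover the exact-data theorem of [4], including monotonicity.

If $\eta>0$, an infinite run with $\mu_k\le\overline\mu$ has $d_k>\eta/(2\overline\mu)$. By (2.8), $\widetilde f(p_k)$ then decreases for all large $k$ and tends to $-\infty$. The assertion about accumulation points therefore has content only for $\eta=0$, which is why we allow this value. If the algorithm terminates in Step 1 with $k\ge1$, then (2.11) still holds and certifies approximate optimality.

## 3. An Example on Monotonicity

Assertion (c) is deduced in [5] from inequality (3.39) of that paper, which omits the error terms present in its (3.20) and (3.34). The following example shows that the correction in (2.7) cannot be dropped.

Take $n=1$, $f(z)=z^2/2$, any $m\in(0,1)$, any $\eta\in[0,1)$, and

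$$p_0=U_0=1,\qquad\varepsilon^0=2,\qquad\tau=\sigma_k=\tfrac12,\qquad\mu_k=3,\qquad H_k=2. \tag{3.1}$$

The oracle returns the exact derivative, with value $f(y)-\varepsilon^0$ in Step 0 and value $f(y)-\varepsilon^{k+1}$ during iteration $k$. It satisfies (2.1) and is continuous in $y$ within each iteration. Each call of the subroutine starts with the single cut at its center.

At a center $x>0$, the first pass gives

$$p=s=\frac{2x}3,\qquad e=\frac{x^2}{18}\le\frac{2x^2}{27}=\frac\sigma\mu s^2,\qquad U=1, \tag{3.2}$$

so the subroutine stops. If $s_k=p_k>0$ and $U_k=1$, then $x'_{k+1}=p_k/2$ and $p'=s'=p_k/3$. Since $\varepsilon^k-\varepsilon^{k+1}=\varepsilon^{k+1}$,

$$\widetilde f(p')-\widetilde f(p_k)=-\frac49p_k^2+\varepsilon^{k+1}\le-\frac m{54}p_k^2+\varepsilon^{k+1}, \tag{3.3}$$

which is (2.6). By induction, $p_k=s_k=3^{-k}$ and

$$\widetilde f(p_{k+1})-\widetilde f(p_k)=2^{-k}-\frac49\,9^{-k}>0. \tag{3.4}$$

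Thus the computed values increase at every iteration. For $\eta=0$ the run is infinite, and the iterates converge to the minimizer, in agreement with Theorem 2.4.

Assertion (c) also fails on an infinite run with $\eta\in(0,1)$. Use the same parameters and oracle rule with $f(z)=z$. Every call of the subroutine stops at once with $e=0$ and $s=U=1$, test (2.6) always holds, and $p_{k+1}=p_k-5/6$. Hence $\widetilde f(p_1)-\widetilde f(p_0)=1/6>0$.

## References

[1] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms II*, Springer, Berlin, Germany, 1993.

[2] R. Correa and C. Lemaréchal, "Convergence of some algorithms for convex minimization," *Mathematical Programming*, vol. 62, pp. 261–275, 1993.

[3] C. Lemaréchal, F. Oustry, and C. Sagastizábal, "The $\mathcal U$-Lagrangian of a convex function," *Transactions of the American Mathematical Society*, vol. 352, no. 2, pp. 711–729, 2000.

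[4] R. Mifflin and C. Sagastizábal, "A $\mathcal{VU}$-algorithm for convex minimization," *Mathematical Programming*, vol. 104, no. 2-3, pp. 583–608, 2005.

[5] Y. Lu, L.-P. Pang, J. Shen, and X.-J. Liang, "A decomposition algorithm for convex nondifferentiable minimization with errors," *Journal of Applied Mathematics*, vol. 2012, Article ID 215160, 15 pages, 2012.

[6] W. de Oliveira, C. Sagastizábal, and C. Lemaréchal, "Convex proximal bundle methods in depth: a unified analysis for inexact oracles," *Mathematical Programming*, vol. 148, pp. 241–277, 2014.

[7] W. Hare, C. Planiden, and C. Sagastizábal, "A derivative-free $\mathcal{VU}$-algorithm for convex finite-max problems," arXiv:1903.11184, 2019.

[8] S. M. Robinson, "Linear convergence of epsilon-subgradient descent methods for a class of convex functions," *Mathematical Programming*, vol. 86, no. 1, pp. 41–50, 1999.

[9] F.-Y. Liao and Y. Zheng, "Revisiting proximal bundle methods: improved rates under Hölder smoothness," arXiv:2609.15806, 2026.

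[10] Z. Lin and Z. Zhang, "Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration," arXiv:2609.11480, 2026.

[11] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, pp. 233–257, Academic Press, New York, NY, USA, 1971.
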